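# Mixing Times of Two-Block Gamma Gibbs Samplers, up to Logarithmic Factors, from the Posterior Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Gibbs samplers that alternate between two blocks of conditionally independent gamma variables with fixed shapes. The class includes hierarchical and two-way Poisson models, gamma frailty models, and the standard samplers for Bradley–Terry and Plackett–Luce models. Both blocks may be high-dimensional, and the design and data are arbitrary. When the shapes in one block are bounded below, we show that the relaxation time and the mixing time from a typical state equal, up to logarithmic factors, the largest eigenvalue of a normalized posterior covariance matrix. If every conditional rate has a positive constant term, the same holds from the worst initial state. In that case the worst-case total variation distance after $k$ iterations is within an explicit polynomial factor of the decay predicted by the spectral gap, and exact samples are available at essentially the cost of mixing. The proof replaces the drift condition by a concavity property of the update. As an application, we bound the mixing time for well-specified Poisson crossed effects on every design, with upper and lower bounds that match up to logarithms on balanced designs. We also treat scale-invariant samplers when the counts in one block are large.

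## 1. Introduction

A quantitative bound for a Markov chain Monte Carlo (MCMC) algorithm says how many iterations bring the chain close to its target. For Gibbs samplers on continuous spaces, the usual source of such bounds is drift and minorization [24]. The resulting bounds often deteriorate exponentially with the dimension [22], and for one-step versions of the method this can be unavoidable [20].

Yang and Rosenthal [26] showed how to extract complexity bounds from the method. They fit the drift function to the region where the posterior concentrates, and they impose the drift condition only on a large set. Their statistical examples are a hierarchical Poisson model and a normal random effects model. In both, the many local parameters interact through a fixed number of hyperparameters. Ascolani and Zanella [2] later obtained asymptotic dimension-free bounds, from warm or suitably constructed starts, for a broad class of models with this structure.

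Less is known when both blocks of the sampler grow. Papaspiliopoulos, Roberts and Zanella [18] analyzed crossed effects in the Gaussian case, where the sampler is linear. Ascolani, Lavenant and Zanella [1] proved entropy contraction for smooth, strongly log-concave targets. Under isoperimetric assumptions, Goyal, Deligiannidis and Kantas [10] obtained bounds that are polynomial in the dimension.

This paper treats the whole conjugate family to which the Poisson example of [26] belongs:

$$
\pi(x,y)\ \propto\ \prod_{i=1}^n x_i^{a_i-1}\prod_{j=1}^p y_j^{c_j-1}\exp\big(-b\cdot x-d\cdot y-x^{\mathsf T}Wy\big),\qquad x,y>0. \tag{1}
$$

Here $a_i,c_j>0$, and $b$, $d$ and $W=(w_{ij})$ are nonnegative. In logarithmic coordinates these targets are log-concave, but their Hessians are neither bounded above nor bounded away from zero. With small counts they are far from Gaussian. One iteration of the Gibbs sampler is

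$$
x_i\leftarrow \frac{G_i}{b_i+(Wy)_i},\qquad\text{then}\qquad y_j\leftarrow \frac{H_j}{d_j+(W^{\mathsf T}x)_j}, \tag{2}
$$

with independent $G_i\sim\mathrm{Ga}(a_i,1)$ and $H_j\sim\mathrm{Ga}(c_j,1)$.

We show that the complexity of (2) is governed by one number,

$$
\tau=\sup_{u\ne0}\frac{\operatorname{Var}_\pi\big(\sum_j u_j\log Y_j\big)}{\sum_j u_j^2\,\psi'(c_j)}, \tag{3}
$$

where $\psi'$ is the trigamma function. The denominator is the variance of the same linear function given $X$. It is classical that $\tau$ is a lower bound on the relaxation time [15]. Our results are the converse statements. Suppose that the $c_j$ are bounded below.

* The relaxation time is $O(\tau\log(2p))$ (Theorem 3.2).
* The mixing time from a typical state is $\tau$ up to logarithmic factors. A bound from an arbitrary state also involves its distance from the posterior (Corollary 3.3).
* If all $b_i,d_j>0$, the worst-case distance after $k$ iterations lies between $\rho^k/2$ and an explicit polynomial times $\rho^{k-1}$, where $1-\rho$ is the spectral gap (Theorem 3.1). The worst-case mixing time is then $\tau$ up to logarithmic factors.

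These statements hold for every $W$ and every data set. They need no asymptotic regime, weak dependence or drift function.

The monotonicity of (2) is well known. It was used for perfect simulation by Møller [17] and Wilson [25], and by Jovanovski and Madras [13] to obtain convergence rates for gamma hierarchies of small depth. With $b=d=0$ and the noise replaced by its mean, (2) is Sinkhorn's matrix scaling algorithm. Its contraction in Hilbert's metric is studied in [8] and its relation to choice models in [21]. Concave monotone random systems also have an established qualitative theory [5]. Our contribution is to combine concavity with an integration by parts, so that convergence from any state is controlled at the exact spectral rate.

Section 2 gives the general bound and Section 3 applies it to (2). Proofs are in the appendices.

*Notation:* Products, quotients, logarithms and inequalities of vectors are taken coordinatewise. We write $\|\cdot\|_{\rm var}$ for total variation distance, $\|\cdot\|_2$ for the $L^2(\pi)$ norm, and $\operatorname{osc}(v)=\max_jv_j-\min_jv_j$. Gamma laws are given by shape and rate. We use the inequalities $1/c\le\psi'(c)\le1/c+1/c^2$ without comment.

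## 2. Doubly Concave Updates and Large Sets

### 2.1. Intuition

Run two copies of a chain with the same random numbers. Start one at a given state and the other in stationarity. A drift condition controls the first copy by following it through the state space, so it must account for every bad state that this copy might visit.

A concave update allows us to follow only the second copy. A concave map lies below its tangent, and compositions of increasing concave maps are concave. The first copy is therefore bounded above by the linearization along the stationary trajectory. If the update is also concave in the reciprocal variables, the same linearization gives a lower bound.

The linearization is a product of dependent random matrices. Its entries are nonnegative, so it suffices to bound their expectations. An integration by parts turns these into stationary covariances, which decay at the spectral rate. This last step is in the spirit of the Helffer–Sjöstrand representation [11].

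### 2.2. New Quantitative Bound

**Definition 2.1.** A continuously differentiable map $F$ between positive orthants is *doubly concave* if it is nondecreasing and every coordinate of $F$ and of $F^*(y):=1/F(1/y)$ is concave.

Consider a Markov chain on $(0,\infty)^p$ with kernel $P$ and stationary law $\pi$. We make three assumptions.

**(A1)** $Y^{(k)}=F_k(Y^{(k-1)})$, where the $F_k$ are independent copies of a random doubly concave map $F$.

**(A2)** $F(y)=H\,\Phi(y)$, where $H_1,\dots,H_p,\Phi$ are independent and $\log H_j$ has a unimodal density bounded by $\xi_j$.

**(A3)** Under $\pi$, the vector $V=\log Y$ has finite variance and density $e^{-U}$ with $U\in C^1$. The function $S=\sum_j\partial_jU$ is square integrable.

Let $\rho$ be the norm of $P$ on the mean-zero functions in $L^2(\pi)$, and set

$$
B=\operatorname{Var}_\pi(\xi\cdot V)^{1/2}\,\|S\|_2,\qquad \bar d(k)=\int\|P^k(z,\cdot)-\pi\|_{\rm var}\,\pi(dz).
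$$

**Theorem 2.2.** *Assume (A1)–(A3) and let $k\ge1$.*

*(i) For any state $z$ and any $R\ge0$, define the large set $R_0=\{y:\|\log y-\log z\|_\infty\le R\}$. Then*

$$
\|P^k(z,\cdot)-\pi\|_{\rm var}\le\pi(R_0^c)+(e^R-1)B\rho^k .
$$

*(ii) If $\operatorname{Var}g(V)\le C_P\,\mathbb E|\nabla g(V)|^2$ for all Lipschitz $g$, then $\bar d(k)\le B\,(2C_P\rho^k)^{1/2}$.*

*Proof.* See Appendix A. ∎

**Remark 2.3.** The bound in [26, Section 2] includes the probability of being outside the large set at each iteration. Here that probability appears once, and only under $\pi$. The chain may leave $R_0$ without affecting the bound.

### 2.3. Complexity Bound

Let $K_\varepsilon(z)$ be the first $k$ with $\|P^k(z,\cdot)-\pi\|_{\rm var}\le\varepsilon$. The *worst-case mixing time* is $K^*_\varepsilon=\sup_zK_\varepsilon(z)$. The *mixing time from a typical state*, $\bar K_\varepsilon$, is the first $k$ with $\bar d(k)\le\varepsilon$. Both concern chains started at a point, and $\bar K_\varepsilon\le K_\varepsilon^*$.

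**Corollary 2.4.** *In Theorem 2.2(i), if $\rho<1$ and $\pi(R_0^c)\le\varepsilon/2$, then*

$$
K_\varepsilon(z)\le1+\frac{R+\log(1+2B/\varepsilon)}{1-\rho}.
$$

This follows from $\rho^k\le e^{-k(1-\rho)}$. The usual spectral bound has the logarithm of a $\chi^2$ divergence in the numerator, which is typically of order $p$ after one step from a point. For our samplers $B$ is polynomial in the size of the problem and in $\tau$.

## 3. Gibbs Sampler Convergence Bounds

### 3.1. Conjugate Gamma Models

The following posteriors have the form (1).

* **Two-way Poisson models.** The counts are $\mathrm{Poisson}(w_{ij}x_iy_j)$, with known exposures $w_{ij}$ and independent gamma priors. Unobserved cells have $w_{ij}=0$. See [12] for large-scale use of the sampler.
* **Gamma hierarchies of any depth.** Each variable is gamma distributed with its parent as rate, and the leaves are Poisson means. The two blocks are the even and odd levels. The pump model of [9, 26] is the simplest case.
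* **Bradley–Terry and Plackett–Luce models.** The $y_j$ are the strengths and the $x_i$ are the latent variables of Caron and Doucet [4]. Here $b=0$.
* **Gamma frailty models** [6], with a piecewise constant baseline hazard, gamma priors on its levels, and fixed regression coefficients.

We assume that $W$ has no zero row or column. Until Section 3.4 we also assume that (1) is integrable.

Let $P$ be the kernel of the $y$-chain in (2), and write $\pi$ also for its stationary law. The kernel is self-adjoint and positive semidefinite, and [15]

$$
1-\rho=\inf_f\frac{\mathbb E\operatorname{Var}(f(Y)\mid X)}{\operatorname{Var}f(Y)}. \tag{4}
$$

The full $(x,y)$-chain needs at most one more iteration to mix than the $y$-chain. Put

$$
N=\sum_jc_j,\qquad c_0=\min(1,c_1,\dots,c_p).
$$

Then $p\le N/c_0$, and $\tau\ge1$ by the law of total variance. When all $b_i,d_j>0$, put

$$
\Lambda=\max_j\sum_i\frac{w_{ij}a_i}{b_id_j}+\max_i\sum_j\frac{w_{ij}c_j}{b_id_j}.
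$$

### 3.2. Main Results

**Theorem 3.1.** *The sampler (2) satisfies (A1)–(A3) with $\xi_j=\sqrt{c_j}/2$ and $B\le N\sqrt\tau/c_0$. If all $b_i,d_j>0$, then for every $k\ge1$,*

$$
\tfrac12\rho^k\ \le\ \sup_z\|P^k(z,\cdot)-\pi\|_{\rm var}\ \le\ \Lambda B\rho^{k-1}\ \le\ \frac{N\Lambda\sqrt{1+\Lambda}}{c_0}\,\rho^{k-1}.
$$

*Proof.* See Appendix B. ∎

The next theorem identifies the rate.

**Theorem 3.2.** *There is a universal constant $C$ such that*

$$
\tau\le\frac1{1-\rho}\le\frac{C}{c_0^2}\,\tau\log(2p).
$$

*If all $b_i,d_j>0$, then also $1/(1-\rho)\le1+\Lambda$.*

*Proof.* See Appendix C. ∎

**Corollary 3.3.** *There is a universal $\varepsilon_0\in(0,1/2)$, and a constant $C$ depending only on $c_0$, such that the following hold for $0<\varepsilon<\varepsilon_0$. Write $\ell=\log(\tau(N+2)/\varepsilon)$.*

*(a) From a typical state,*
$$\tau/2\le\bar K_\varepsilon\le C\tau\,\ell\,\log(2p).$$

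*(b) If all $b_i,d_j>0$, then from the worst state,*
$$\tau/2\le K^*_\varepsilon\le C\tau\,\big(\ell+\log(1+\Lambda)\big)\log(2p).$$

*(c) For any $z$, let $r=\|\log z-\mathbb EV\|_\infty$ and $\sigma^2=\max_j\operatorname{Var}V_j$. Then*
$$K_\varepsilon(z)\le C\tau\,\big(\ell+r+\sigma\log(2p/\varepsilon)\big)\log(2p).$$

**Corollary 3.4.** *If all $b_i,d_j>0$, coupling from the past gives an exact draw from (1) at an expected cost of $O\big((1-\rho)^{-1}\log(2+\Lambda B)\big)$ iterations. The algorithm does not need to know $\rho$ or $\tau$.*

*Proof of both corollaries.* See Appendix D. ∎

Apart from their effect on $\tau$, the rates $b$ and $d$ enter part (b) only through $\log(1+\Lambda)$. The bound therefore remains useful when prior rates are very small or exposures are very uneven. In part (c), we always have $\sigma^2\le2\tau/c_0^2$.

### 3.3. Hierarchical and Crossed Poisson Models

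Suppose that the effects $x_i,y_j$ are independent $\mathrm{Ga}(\alpha,\alpha)$ variables, and that the counts $n_{ij}\sim\mathrm{Poisson}(w_{ij}x_iy_j)$ are conditionally independent. The posterior is (1) with

$$a_i=\alpha+\sum_jn_{ij},\qquad c_j=\alpha+\sum_in_{ij},\qquad b_i=d_j=\alpha .$$

Define the average density and the maximal density of the design by

$$
\bar D=\frac{\sum_{i,j}w_{ij}}{n+p},\qquad D=\max_{I,J}\frac{\sum_{i\in I,\,j\in J}w_{ij}}{|I|+|J|},
$$

where $I$ and $J$ range over nonempty sets of rows and columns. Let $s=n+p+\sum_{i,j}w_{ij}$.

**Theorem 3.5.** *Fix $\alpha>1$, $\varepsilon\in(0,\varepsilon_0)$ and $\eta\in(0,1)$. There is $C=C(\alpha,\varepsilon,\eta)$ such that for every design $W$, with probability at least $1-\eta$ over data generated from the model,*

$$
C^{-1}(1+\bar D)\le K_\varepsilon^*\le C(1+D)\log^3s .
$$

*If $W$ has constant row sums and constant column sums, then $D=\bar D$.*

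*Proof.* See Appendix E. ∎

On balanced designs the mixing time is thus one plus the average exposure per effect, up to logarithms. This is a Poisson counterpart of the Gaussian slowdown found in [18].

The upper bound does not involve the largest row or column sum. With unit exposures and bounded $D$, the sampler mixes in polylogarithmic time even if some rows and columns contain a positive fraction of all observations. By Corollary 3.4, an exact posterior draw then has expected cost nearly linear in the number of observations.

**Remark 3.6.** Consider the pump model of [26, Section 3.2]. Here $p=1$, the variable $y=\beta$ is the prior rate, $a_i=\alpha+n_i$, $b_i=w_{i1}=1$, $c_1=n\alpha+O(1)$, and $d_1>0$ is fixed. Suppose that the mean count tends to $m\in(0,\infty)$.

By Laplace's method, the posterior of $\beta$ concentrates at $\alpha/m$ and $\operatorname{Var}(\log\beta)=O(1/n)$. Hence $\tau=O(1)$, and Corollary 3.3(b) gives $O(\log n)$ iterations uniformly over all initial states.

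The $O(1)$ bound stated in that section cannot hold from general bounded initial states. For fixed $k$, the law of large numbers gives

$$
\beta^{(k)}\to\frac\alpha m+\Big(\frac{\alpha}{\alpha+m}\Big)^k\Big(\beta^{(0)}-\frac\alpha m\Big)
$$

in probability. The total variation distance therefore tends to one whenever $\beta^{(0)}\neq\alpha/m$ is fixed. This observation does not affect the James–Stein result in [26].

### 3.4. Scale-Invariant Models

The lower bound in Theorem 3.5 comes from the direction $(x,y)\mapsto(x/t,ty)$, which the likelihood does not identify. It is natural to remove this direction.

Suppose that $b=d=0$, $p\ge2$ and $\sum_ia_i=N$. The measure (1) is then invariant under this rescaling, and we assume that it has finite mass on the quotient. The update (2) induces a chain on the rays $\{ty:t>0\}$, to which $P$, $\pi$ and $\rho$ now refer. In (3) we restrict to contrasts, $\sum_ju_j=0$.

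This setting covers two-way Poisson models with flat priors on the log effects, when the posterior is proper modulo scale. It also covers the Caron–Doucet sampler with its rescaling step: add a row $w_{0j}=d_j$ with shape $a_0=N-\sum_{i\ge1}a_i$, and then set $d=0$.

**Theorem 3.7.** *In the scale-invariant setting, the two-sided bound of Theorem 3.2 holds, and $\bar K_\varepsilon\ge\tau/2$ for $\varepsilon<\varepsilon_0$.*

*Moreover, there is a universal $C$ with the following property. For a state $z$ and $\varepsilon\in(0,1/2)$, let*

$$\bar v_j=\mathbb E(V_j-V_1),\qquad r=\operatorname{osc}(\log z-\bar v),\qquad \ell=\log\frac{(N+2)(1+r)}{\varepsilon}.$$

*If $\min_jc_j\ge C\tau\ell^2$, then $K_\varepsilon(z)\le C\tau\ell(r+\ell)$.*

*Proof.* See Appendix F. ∎

The count condition concerns one block only. In a Bradley–Terry model, for example, each pair may have been compared at most once.

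### 3.5. Discussions

* *The factor $\log(2p)$.* It comes from Klartag's bound [14] on the Kannan–Lovász–Simonovits constant. Any improvement of that bound carries over.
* *The remaining logarithm.* Remark 3.6 shows that $K^*_\varepsilon/\tau$ can be unbounded even when $p=1$.
* *Scope.* We do not treat unknown shapes. We also do not treat three or more fully crossed factors, for which the update is not monotone. For scale-invariant models with small counts, we determine the relaxation time up to $\log(2p)$ but give no matching bound from a point.

## Appendix A. Proof of Theorem 2.2

Compositions of nondecreasing concave maps are concave, and $(F\circ\tilde F)^*=F^*\circ\tilde F^*$. Doubly concave maps are therefore closed under composition and under $F\mapsto F^*$.

**Lemma A.1.** *Let $F$ be doubly concave and let $Q_{jl}=\partial\log F_j(y)/\partial\log y_l$. Then $Q\ge0$, its row sums are at most one, and for every $z$,*

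$$
\frac{F_j(z)}{F_j(y)}\le1+\sum_lQ_{jl}\Big(\frac{z_l}{y_l}-1\Big),\qquad
\frac{F_j(y)}{F_j(z)}\le1+\sum_lQ_{jl}\Big(\frac{y_l}{z_l}-1\Big). \tag{5}
$$

*Proof.* Monotonicity gives $Q\ge0$. The first inequality is the tangent inequality for $F_j$ at $y$. The second is the tangent inequality for $F_j^*$ at $1/y$, where the logarithmic Jacobian of $F^*$ is also $Q$. Letting $z\to0$ in the first inequality bounds the row sums. ∎

Let $F^{(k)}=F_k\circ\dots\circ F_1$, and let $Y\sim\pi$ be independent of the maps. Write $q^{(k)}_j\in[0,1]$ for the $j$th row sum of the logarithmic Jacobian of $F^{(k)}$ at $Y$.

**Lemma A.2.** *For all $k\ge0$, $\ \sum_j\xi_j\,\mathbb Eq_j^{(k)}\le B\rho^k$.*

*Proof.* Set $f(v)=\xi\cdot v$ and

$$g(v)=\mathbb E\big[\xi\cdot\log F^{(k)}(e^v)\big]=P^kf(v).$$

By Lemma A.1, the function inside the expectation has bounded derivatives, uniformly in the randomness. We may therefore differentiate under the expectation. The left side of the lemma equals $\mathbb E\sum_l\partial_lg(V)$.

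The function $ge^{-U}$ and its derivative in the direction $(1,\dots,1)$ are integrable, since $g,S\in L^2(\pi)$. That derivative has integral zero, so $\mathbb E\sum_l\partial_lg=\mathbb E[gS]$. The same argument with $g=1$ gives $\mathbb ES=0$. Hence

$$
\sum_j\xi_j\mathbb Eq_j^{(k)}=\operatorname{Cov}_\pi(P^kf,S)\le\rho^k\operatorname{Var}_\pi(f)^{1/2}\|S\|_2 .\qquad∎
$$

We pass to total variation by a one-shot coupling, as in [23]. A unimodal density bounded by $\xi_j$ has variation at most $2\xi_j$ as a function. Its shift by $t$ is thus within total variation distance $\xi_j|t|$ of it.

Let $\delta=\log F^{(k)}(z)-\log F^{(k)}(Y)$. This vector does not depend on the factor $H$ in $F_k$. Conditional on everything except that factor, the two log-states are shifts of one product law. It follows that

$$
\|P^k(z,\cdot)-\pi\|_{\rm var}\le\mathbb E\min\Big(1,\sum_j\xi_j|\delta_j|\Big). \tag{6}
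$$

When $Y\in R_0$, (5) gives $|\delta_j|\le(e^R-1)q_j^{(k)}$. Part (i) now follows from (6) and Lemma A.2.

For (ii), draw $z$ from $\pi$ independently of $Y$ and of the maps. Condition on the maps and apply the Poincaré inequality to $v\mapsto\log F_j^{(k)}(e^v)$. Its squared gradient is $\sum_lQ_{jl}^2\le q_j^{(k)}$, so $\mathbb E\delta_j^2\le2C_P\mathbb Eq_j^{(k)}$. By (6) and Cauchy–Schwarz,

$$
\bar d(k)\le\Big(2C_P\sum_j\xi_j\sum_j\xi_j\mathbb Eq_j^{(k)}\Big)^{1/2}.
$$

Lemma A.2 at time $0$ gives $\sum_j\xi_j\le B$, and at time $k$ it bounds the other sum. ∎

## Appendix B. Proof of Theorem 3.1

### B.1. The marginal density

Integrating out $x$ shows that, up to an additive constant,

$$
U(v)=\sum_j(d_je^{v_j}-c_jv_j)+\sum_ia_i\log\big(b_i+(We^v)_i\big).
$$

With $y=e^v$, define

$$
\kappa_{ij}=\frac{w_{ij}y_j}{b_i+(Wy)_i},\qquad A_j=\sum_ia_i\kappa_{ij},\qquad h_j=y_j\big(d_j+(W^{\mathsf T}x)_j\big).
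$$

Then $\sum_j\kappa_{ij}\le1$, and

$$
\partial_jU=d_jy_j+A_j-c_j,\qquad
\nabla^2U=\operatorname{diag}(dy)+\sum_ia_i\big(\operatorname{diag}(\kappa_i)-\kappa_i\kappa_i^{\mathsf T}\big)\succeq\operatorname{diag}(dy). \tag{7}
$$

In particular $V$ is log-concave and has all moments. Under the joint law (1), the vector $h$ has two descriptions.

* Given $X$, the $h_j$ are independent $\mathrm{Ga}(c_j,1)$ variables.
* Given $Y$, we have $h_j=d_jY_j+\sum_i\kappa_{ij}G_i$, with independent $G_i\sim\mathrm{Ga}(a_i,1)$.

Since $d_jY_j\le h_j$, the derivatives in (7) have all moments.

### B.2. Verification of (A1)–(A3)

An affine map with nonnegative coefficients and positive values is doubly concave. Indeed, $y\mapsto(b_i+\sum_lw_{il}/y_l)^{-1}$ is a multiple of a weighted harmonic mean of affine functions, and is therefore concave.

The update (2) is $T_2^*\circ T_1$, where $T_1(y)=(b+Wy)/G$ and $T_2(x)=(d+W^{\mathsf T}x)/H$. This proves (A1).

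The density of $\log H_j$ is log-concave, with maximum $c_j^{c_j}e^{-c_j}/\Gamma(c_j)$. By Stirling's inequality this is at most $\sqrt{c_j}/2$, which proves (A2). Assumption (A3) was checked in Section B.1.

Let $\kappa_{i0}=1-\sum_j\kappa_{ij}$. Integration by parts and (7) give

$$
\mathbb ES^2=\mathbb E\Big[d\cdot Y+\sum_ia_i\kappa_{i0}(1-\kappa_{i0})\Big]\le\min\big\{N,\ \mathbb E[d\cdot Y+b\cdot X]\big\}. \tag{8}
$$

The first bound in the minimum uses $\mathbb E[d_jY_j+A_j]=c_j$. The second uses $\mathbb E[b_iX_i\mid Y]=a_i\kappa_{i0}$. Also

$$\operatorname{Var}(\xi\cdot V)\le\frac\tau4\sum_jc_j\psi'(c_j)\le\frac{\tau p}{2c_0}\le\frac{\tau N}{c_0^2}.$$

Thus $B\le N\sqrt\tau/c_0$.

### B.3. The worst initial state

Assume that all $b_i,d_j>0$. Let $(Y^{(0)},X^{(1)},Y^{(1)},\dots)$ be a stationary run. Let $Z^{(k)}$ be driven by the same noise from any state $z$, and abbreviate $X=X^{(1)}$.

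For the run from $z$, the first $x$-update is at most $G/b$, and $Z^{(1)}\le H/d$. Since $G_i/b_i=X_i\big(1+(WY^{(0)})_i/b_i\big)$, we obtain

$$
\frac{Z_l^{(1)}}{Y_l^{(1)}}-1\le u_l:=\frac{(W^{\mathsf T}X)_l}{d_l},\qquad
\frac{Y_l^{(1)}}{Z_l^{(1)}}-1\le u_l':=\sum_i\frac{w_{il}X_i}{d_l+(W^{\mathsf T}X)_l}\,\frac{(WY^{(0)})_i}{b_i}.
$$

Neither bound depends on $z$.

By stationarity, $\mathbb E[X_i\mid Y^{(1)}]\le a_i/b_i$. The variables $Y^{(0)}$ and $Y^{(1)}$ are independent given $X$, so $\mathbb E[Y_j^{(0)}\mid X,Y^{(1)}]\le c_j/d_j$. The first factors in the sum defining $u'_l$ add up to at most one. Consequently

$$\mathbb E[u_l+u_l'\mid Y^{(1)}]\le\Lambda .$$

Let $Q$ be the logarithmic Jacobian of $F_k\circ\dots\circ F_2$ at $Y^{(1)}$, and let

$$\omega_j=\sup_{z,z'}\big|\log F_j^{(k)}(z)-\log F_j^{(k)}(z')\big|.$$

By (5), $\omega_j\le\sum_lQ_{jl}(u_l+u_l')$. The matrix $Q$ depends only on $Y^{(1)}$ and later noise. Conditioning on these and using Lemma A.2 gives

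$$
\sum_j\xi_j\mathbb E\omega_j\le\Lambda\sum_j\xi_j\mathbb Eq_j^{(k-1)}\le\Lambda B\rho^{k-1}. \tag{9}
$$

With (6), this proves the upper bound. Its final form uses $\tau\le1+\Lambda$ from Theorem 3.2, whose proof relies only on Section B.1.

For the lower bound, let $\Pi f=\int f\,d\pi$. The operator $P^k-\Pi$ has norm at most $2\sup_z\|P^k(z,\cdot)-\pi\|_{\rm var}$ on $L^\infty(\pi)$. By self-adjointness the same bound holds on $L^1(\pi)$, and by interpolation it holds on $L^2(\pi)$. There the norm is $\rho^k$. ∎

## Appendix C. Proof of Theorem 3.2

The lower bound follows from (4) with $f=u\cdot V$. For the upper bound we use Hörmander's $L^2$ method, in the form found in [7].

Put $m_j=1/(1+c_j)$. For smooth compactly supported $g$, define

$$
Lg=\sum_jm_j(\partial_{jj}g-\partial_jU\,\partial_jg),\qquad \Gamma(g)=\mathbb E\sum_jm_j(\partial_jg)^2,\qquad \zeta_j=m_j\partial_jg .
$$

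We use three known facts, applied in the coordinates $v_j/\sqrt{m_j}$.

1. The functions $Lg$ are dense in the mean-zero subspace of $L^2(\pi)$ [7].
2. Bochner's identity holds:
$$\|Lg\|_2^2=\mathbb E\sum_{j,l}m_jm_l(\partial_{jl}g)^2+\mathbb E\,\zeta^{\mathsf T}\nabla^2U\,\zeta .$$
3. A log-concave law on $\mathbb R^p$ has Poincaré constant at most $C\log(2p)$ times the largest eigenvalue of its covariance [14].

Since $\psi'(c_j)/m_j\le4/c_0^2$, the third fact gives

$$
\operatorname{Var}g\le C_P\,\Gamma(g),\qquad C_P\le Cc_0^{-2}\tau\log(2p), \tag{10}
$$

also for all Lipschitz $g$. From $\Gamma(g)=-\operatorname{Cov}(g,Lg)$ we deduce $\Gamma(g)\le C_P\|Lg\|_2^2$.

Now introduce the corresponding operator for the conditional law of $V$ given $X$:

$$
L_Xg=\sum_jm_j\big(\partial_{jj}g-(h_j-c_j)\partial_jg\big).
$$

Integration by parts gives $\mathbb E[L_Xg\mid X]=0$. The second description of $h$ in Section B.1 gives $\mathbb E[L_Xg\mid Y]=Lg$ and

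$$
\operatorname{Var}(L_Xg\mid Y)=\sum_ia_i\Big(\sum_j\kappa_{ij}\zeta_j\Big)^2\le\sum_jA_j\zeta_j^2 .
$$

For any square integrable $f=f(Y)$, we have $\mathbb E[fLg]=\mathbb E\big[(f-\mathbb E[f\mid X])L_Xg\big]$. Hence

$$
\big(\mathbb E[fLg]\big)^2\le\mathbb E\operatorname{Var}(f\mid X)\,\Big(\|Lg\|_2^2+\mathbb E\sum_jA_j\zeta_j^2\Big). \tag{11}
$$

The coefficient $A_j$ can be much larger than $c_j$. However, $A_j\le c_j+\partial_jU$ by (7), and a further integration by parts removes the excess:

$$
\mathbb E\big[A_j(\partial_jg)^2\big]\le\mathbb E\big[c_j(\partial_jg)^2+2\,\partial_jg\,\partial_{jj}g\big]\le\mathbb E\big[(c_j+1)(\partial_jg)^2+(\partial_{jj}g)^2\big].
$$

Multiply by $m_j^2$ and sum over $j$. By Bochner's identity and the convexity of $U$,

$$
\mathbb E\sum_jA_j\zeta_j^2\le\Gamma(g)+\|Lg\|_2^2\le(C_P+1)\|Lg\|_2^2 .
$$

Letting $Lg$ tend to $f-\mathbb Ef$ in (11) gives $\operatorname{Var}f\le(C_P+2)\,\mathbb E\operatorname{Var}(f\mid X)$. The upper bound follows from (4) and (10).

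If all $b_i,d_j>0$, then $A_j\le\Lambda d_jy_j$. By (7) and Bochner's identity, $\mathbb E\sum_jA_j\zeta_j^2\le\Lambda\|Lg\|_2^2$. Now (11) gives $1/(1-\rho)\le1+\Lambda$. ∎

## Appendix D. Proof of Corollaries 3.3 and 3.4

*Lower bound.* Let $f$ be a centered linear function of $V$, of variance one, that attains (3). Then $\langle f,Pf\rangle=1-1/\tau$. Since $P$ is positive semidefinite, Jensen's inequality for the spectral measure gives

$$\langle f,P^kf\rangle\ge(1-1/\tau)^k\ge1/2\qquad\text{for }k\le\tau/2 .$$

The law of $f$ is log-concave. A log-concave real random variable $Z$ satisfies [16]

$$
\mathbb P\big(|Z-\mathbb EZ|>t\operatorname{Var}(Z)^{1/2}\big)\le e^{1-t}. \tag{12}
$$

Thus $\mathbb Ef^4\le C_4$ for a universal constant $C_4$.

Let $\mu$ be the stationary law of $(Y^{(0)},Y^{(k)})$. Its total variation distance from $\pi\otimes\pi$ is $\bar d(k)$. By Cauchy–Schwarz,

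$$
\frac12\le\int f(y)f(y')\,d(\mu-\pi\otimes\pi)\le(C_4+1)^{1/2}\big(2\bar d(k)\big)^{1/2}.
$$

So $\bar d(k)\ge\varepsilon_0:=1/(8C_4+8)$ for all $k\le\tau/2$.

*Upper bounds.* Since $m_j\le1$, (10) supplies the Poincaré inequality required in Theorem 2.2(ii). That theorem, with Theorems 3.1 and 3.2, gives (a). Theorems 3.1 and 3.2 give (b) directly.

For (c), take $R=r+\sigma(1+\log(2p/\varepsilon))$. By (12) and a union bound, $\pi(R_0^c)\le\varepsilon/2$. Now apply Corollary 2.4.

*Exact sampling.* We use Wilson's layered multishift coupler [25]. For a variable $Z$ with a unimodal density bounded by $\xi$, it provides a random nondecreasing map $\chi$ such that

$$\chi(t)\overset{d}{=}t+Z\quad\text{for each }t,\qquad \mathbb P\big(\chi(t)\ne\chi(t')\big)\le\xi|t-t'| .$$

Form a block of $k$ iterations of (2). In its final $y$-update, generate the $\log y_j$ with independent copies of this coupler. The block is a monotone random map that preserves $\pi$.

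Since $b,d>0$, the block extends to the initial values $y=0$ and $y=\infty$. If those two trajectories end at the same point, the block is constant. By (9), this fails with probability at most $\Lambda B\rho^{k-1}$.

Generate independent blocks of lengths $1,2,4,\dots$ backwards in time until one passes this test. Then propagate its value to time zero. The result has law $\pi$ [19], and one $x$-update completes the draw from (1).

A block of length $2^{m+1}$ is needed only if the block of length $2^m$ fails. The expected cost is therefore at most a constant times

$$
1+\sum_{m\ge0}2^m\min\big(1,\Lambda B\rho^{2^m-1}\big)=O\Big(\frac{\log(2+\Lambda B)}{1-\rho}\Big).\qquad∎
$$

## Appendix E. Proof of Theorem 3.5

Here $c_0=1$, and constants may depend on $\alpha,\varepsilon,\eta$. We apply Markov's inequality over the data four times, each with failure probability $\eta/4$. We use the fact that the posterior, averaged over the data, is the prior.

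*Upper bound.* The exposures can be split as $w_{ij}=w'_{ij}+w''_{ij}$, with nonnegative parts, so that the row sums of $w'$ and the column sums of $w''$ are at most $D$.

To see this, form a flow network. Join a source to each cell with capacity $w_{ij}$. Join each cell to its row and its column with infinite capacity. Join each row and column to a sink with capacity $D$. By the definition of $D$, every cut has capacity at least $\sum w_{ij}$. A maximal flow gives the splitting.

Let $M$ be the largest coordinate of $(x,y)$. In logarithmic coordinates, the Hessian of the joint negative log density in the direction $(-t,\zeta)$ is

$$
\mathcal H=\alpha\sum_ix_it_i^2+\alpha\sum_jy_j\zeta_j^2+\sum_{i,j}w_{ij}x_iy_j(\zeta_j-t_i)^2 .
$$

Use $\zeta_j^2\le2t_i^2+2(\zeta_j-t_i)^2$ on the part $w'$. This gives

$$
\sum_jh_j\zeta_j^2\le(\alpha+DM)\sum_jy_j\zeta_j^2+2DM\sum_ix_it_i^2+2\sum_{i,j}w_{ij}x_iy_j(\zeta_j-t_i)^2\le2(1+DM)\,\mathcal H .
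$$

The Brascamp–Lieb inequality [3] bounds the variance of a function by the expectation of the inverse Hessian form at its gradient. Hence

$$
\operatorname{Var}_\pi(u\cdot V)\le2\sum_ju_j^2\,\mathbb E_\pi\frac{1+DM}{h_j}.
$$

Fix $\gamma\in(1,\alpha)$, with conjugate exponent $\gamma'$. Since $h_j\sim\mathrm{Ga}(c_j,1)$ and $c_j\ge\alpha$, we have $\|1/h_j\|_\gamma\le C/c_j\le C\psi'(c_j)$. Hölder's inequality gives

$$\tau\le C\big(1+D\|M\|_{L^{\gamma'}(\pi)}\big).$$

Under the prior, $\mathbb EM^{\gamma'}\le C\log^{\gamma'}s$. By Markov's inequality, $\tau\le C(1+D)\log s$.

The total count has mean $\sum w_{ij}$, so a second application bounds it by $Cs$. Then $N$ and $\Lambda$ are at most polynomial in $s$. Corollary 3.3(b) gives the upper bound.

*Lower bound.* Integration by parts gives $\operatorname{Cov}_\pi(c\cdot V,S)=N$. Also $\sum_jc_j^2\psi'(c_j)\le2N$. By Cauchy–Schwarz and (8),

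$$
\tau\ge\frac{N}{2\,\mathbb E_\pi S^2}\ge\frac{N}{2\alpha\,\mathbb E_\pi\big[\sum_iX_i+\sum_jY_j\big]}.
$$

The posterior expectation in the last denominator has mean $n+p$ over the data. By Markov's inequality it is at most $C(n+p)$.

Given the true effects, the total count is Poisson with mean $Z=\sum w_{ij}x_iy_j$, and $N$ exceeds it by at least one. Hence $\mathbb E[1/N\mid x,y]\le1/Z$. By Jensen's inequality,

$$
\mathbb E\Big[\frac{\sum w_{ij}}{N}\Big]\le\mathbb E\frac1{x_1y_1}=\Big(\frac\alpha{\alpha-1}\Big)^2 .
$$

A last application of Markov's inequality gives $N\ge C^{-1}\sum w_{ij}$, and so $\tau\ge\bar D/C$. Since $\tau\ge1$, Corollary 3.3(b) gives the lower bound.

Finally, if the row sums are constant and the column sums are constant, then

$$
\sum_{I\times J}w_{ij}\le\min\Big(\frac{|I|}n,\frac{|J|}p\Big)\sum_{i,j}w_{ij}\le(|I|+|J|)\bar D .
$$

Thus $D=\bar D$. ∎

## Appendix F. Proof of Theorem 3.7

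The law of $(X,Y)$ modulo rescaling can be represented by fixing either $x_1=1$ or $y_1=1$. The vector $h$ is unchanged by rescaling. Both descriptions of $h$ in Section B.1 therefore hold, with conditioning on rays, and so does (4).

The proof in Appendix C and the lower bound in Appendix D now apply on the Euclidean space $\mathbb R^p/\mathbb R\mathbf 1$. Its linear functions are the contrasts, and each $\partial_j$ is a constant vector field on it. This proves the first assertions.

For the last assertion, write $c_*=\min_jc_j\ge C\tau\ell^2$, with $C$ large. Note that $\ell\ge1$ and $p\le N\le e^\ell$. Define

$$|\delta|_c^2=\sum_jc_j\delta_j^2,\qquad \|\delta\|=\min_t|\delta-t\mathbf 1|_c .$$

We use the subscripts $c$ and $h$ in the same way for weighted inner products.

### F.1. The Hessian at a typical state

Let $O(v)=\operatorname{osc}(v-\bar v)$. Each difference $V_j-V_l$ has variance at most $4\tau/c_*$. For $C$ large, (12) and a union bound give

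$$\mathbb P(O(V)>t)\le e^{-10\ell t}\qquad(t\ge1).$$

In particular $\mathbb Ee^{O(V)}\le3$.

Each $\kappa_i$ is now a probability vector, and

$$\delta^{\mathsf T}\nabla^2U\,\delta=\sum_ia_i\operatorname{Var}_{\kappa_i}(\delta).$$

We have $\kappa_{ij}(v')\le e^{\operatorname{osc}(v-v')}\kappa_{ij}(v)$. A variance is a minimum of second moments, so the same comparison holds for the Hessians. Averaging over $v'$ gives $\mathbb E\nabla^2U(V)\preceq9\,\nabla^2U(v)$ whenever $O(v)\le1$.

If $\sum_jc_j\delta_j=0$, then $(c\delta)\cdot V$ is a contrast. Integration by parts and Cauchy–Schwarz give

$$
|\delta|_c^2=\operatorname{Cov}\big((c\delta)\cdot V,\ \delta\cdot\nabla U\big)\le\big(2\tau|\delta|_c^2\big)^{1/2}\big(\mathbb E\,\delta^{\mathsf T}\nabla^2U\,\delta\big)^{1/2}.
$$

Combining the two estimates, we obtain

$$
\delta^{\mathsf T}\nabla^2U(v)\,\delta\ge\frac{\|\delta\|^2}{18\tau}\qquad\text{if }O(v)\le1. \tag{13}
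$$

### F.2. Contraction along a stationary trajectory

The logarithmic Jacobian of one iteration from $y=e^v$ is

$$
J_{jl}=\frac1{h_j}\sum_iG_i\kappa_{ij}\kappa_{il},\qquad h_j=\sum_iG_i\kappa_{ij}.
$$

This matrix is stochastic. It is self-adjoint for $\langle\cdot,\cdot\rangle_h$, with spectrum in $[0,1]$. Writing $\Delta=\delta-J\delta$, we therefore have

$$
|\Delta|_h^2\le\langle\delta,\Delta\rangle_h=\sum_iG_i\operatorname{Var}_{\kappa_i}(\delta)=:\mathcal E .
$$

Put $\eta^2=1/(1200\tau)$. Call the iteration *good* if $O(v)\le1$ and $|h_j-c_j|\le\eta c_j$ for all $j$. In stationarity $h_j\sim\mathrm{Ga}(c_j,1)$, so

$$\mathbb P(|h_j-c_j|>\eta c_j)\le2e^{-c_j\eta^2/4}.$$

For $C$ large, an iteration fails to be good with probability at most $2e^{-10\ell}$.

Normalize $\delta$ so that $\sum_jc_j\delta_j=0$ and $|\delta|_c=1$. In a good iteration,

$$
\begin{aligned}
|J\delta|_c^2&=1-2\langle\delta,\Delta\rangle_c+|\Delta|_c^2\\
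&\le1-2\mathcal E+2\eta|\Delta|_c+|\Delta|_c^2\\
&\le1+4\eta^2-2\mathcal E+\tfrac54|\Delta|_c^2\ \le\ 1+4\eta^2-\tfrac12\mathcal E .
\end{aligned}
$$

The last step uses $|\Delta|_c^2\le\mathcal E/(1-\eta)$ and $\eta\le1/6$. Consequently, in every iteration,

$$\|J\delta\|^2\,\mathbf 1_{\rm good}\le1+4\eta^2-\tfrac12\min(\mathcal E,2).$$

Fix $v$ with $O(v)\le1$. By (13), the mean $\mu$ of $\mathcal E$ is at least $1/(18\tau)$. Since $\operatorname{Var}_{\kappa_i}(\delta)\le1/c_*$, the variance of $\mathcal E$ is at most $\mu/c_*$. Chebyshev's inequality gives $\mathbb P(\mathcal E\ge\mu/2)\ge1/2$, and hence $\mathbb E\min(\mathcal E,2)\ge1/(72\tau)$. Thus, for all $v$ and $\delta$,

$$
\mathbb E\big[\|J\delta\|^2\mathbf 1_{\rm good}\mid v\big]\le\Big(1-\frac1{300\tau}\Big)\|\delta\|^2. \tag{14}
$$

Let $Q$ be the logarithmic Jacobian of a block of $T=\lceil6000\tau\ell\rceil$ stationary iterations. Set

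$$\theta=\tfrac12\max_{j,j'}\sum_l|Q_{jl}-Q_{j'l}|\le\sum_l\|Qe_l\|,$$

where the $e_l$ are the coordinate vectors. The inequality uses $\operatorname{osc}(\delta)\le\|\delta\|$, which holds because $c_*\ge2$.

The noise in each iteration is independent of the past, so (14) can be iterated. Since $\sum_l\|e_l\|\le N$,

$$
\mathbb P(\theta>1/4,\ \text{all $T$ iterations good})\le4Ne^{-T/(600\tau)}\le4e^{-9\ell}. \tag{15}
$$

### F.3. From the linearization to the given initial state

Drive a stationary copy $Y$ and a copy $Z$ started from $z$ with the same noise. At the start of a block, rescale so that $\varphi=Z/Y$ has minimum $1$ and maximum $1+\omega$.

The rows of $Q$ sum to one. By (5), at the end of the block,

$$
1+\omega'\le\max_{j,j'}\,(Q\varphi)_j\,\big(Q(1/\varphi)\big)_{j'}.
$$

We have $(Q\varphi)_j\le(Q\varphi)_{j'}+\theta\omega$ and $Q(1/\varphi)\le1$. Kantorovich's inequality gives

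$$(Q\varphi)_{j'}\big(Q(1/\varphi)\big)_{j'}\le\frac{(2+\omega)^2}{4(1+\omega)}\le1+\frac\omega4 .$$

Therefore $\omega'\le(1/4+\theta)\omega$. Each block with $\theta\le1/4$ reduces $\omega$ by at least half.

Run $M=\lceil2(r+1)+4\ell\rceil$ blocks. For a universal $C'$ and $C\ge C'$,

$$MT+1\le C'\tau\ell(r+\ell)\le N(1+r)\le e^\ell .$$

By (15) and a union bound, with probability at least $1-6e^{-8\ell}\ge1-\varepsilon/2$, all iterations are good and every block has $\theta\le1/4$.

On this event the initial value of $\omega$ is at most $e^{r+1}$, so its final value is at most $e^{-2\ell}$. After rescaling, the two log-states differ by at most $e^{-2\ell}$ in each coordinate. By Lemma A.1, one more iteration does not increase this difference.

The coupling behind (6) then bounds the total variation distance by

$$\varepsilon/2+e^{-2\ell}\sum_j\xi_j\le\varepsilon .$$

Hence $K_\varepsilon(z)\le MT+1$. ∎
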